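# WHY IS NO TARGET-TRANSFORM RULE OPTIMAL? A SHORT PROOF BY STEEPENING AT THE MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent impossibility theorem says that a target transform chosen from the distribution of the targets cannot be asymptotically optimal on every regression problem with that distribution. We prove it with one application of dominated convergence and one explicit family of transforms. When the covariates are uninformative, avoiding retransformation bias is a single linear constraint, and the effect of learning error is inversely proportional to the slope of the transform at one point. That slope can be made arbitrarily large under the constraint, so every transform can be beaten. The argument treats both models of learning error at once, needs no smoothness of the target density, and covers the uniform case that the original statement excludes. A few more lines show that the impossibility persists in a class of two nearly identical transforms, where a choice based on the joint law always succeeds.

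## 1 INTRODUCTION

Training a regressor on $h(Y)$ and inverting $h$ afterwards changes the prediction in two ways. Curvature of $h$ moves it away from the conditional mean, and the slope of $h$ controls how much of the learner's error reaches the original scale. Anonymous (2026) analyse both effects for an idealized learner. Their central conclusion, that the target distribution does not determine the best transform, is their Theorem 3.

Their proof has four parts. A small-noise expansion first reduces the risk on a deterministic law to a functional of $h$. For one error model, the equality case of Hölder's inequality identifies the minimizer. For the other, a first variation gives a differential equation for the density, which is ruled out using the moments of a truncated Gaussian. Finally, a second law forces $h$ to be affine through Jensen's functional equation.

In this note, we prove the theorem without any of these four steps. We take covariates independent of the target and add to the identity a steep step at the mean, corrected so that it creates no bias. No minimizer has to be found, and the two error models need no separate treatment. The whole proof is Lemma 1 and Theorem 1 in Appendix A.

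Two supplements are included, and the proof uses neither. Corollary 1 extends the impossibility to restricted classes of transforms. Proposition 1 recovers the expansion under a weaker moment condition.

## 2 RELATED WORK

**Choosing a target transform.** Nuyts & Davis (2025) study the choice empirically. The model and the theorem are due to Anonymous (2026), whose proof is the only earlier one we know. A remark in their appendix already uses independent covariates, to show that the cube-root transform is biased when the density is decreasing. We use that law to defeat every transform, including the identity.

**Retransformation.** The bias of back-transformed predictions is classical (Duan, 1983). Zhao et al. (2026, Theorem 1) show that only affine transforms avoid it for all conditional laws, in a setting with no fixed marginal and no learning error. Anonymous (2026) obtain the same rigidity at a fixed marginal by revealing an unordered pair of targets. We borrow their construction for Corollary 1 only.

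**Quantization and superefficiency.** Lemma 1 is the delta method in mean square, and its finite value is the companding integral of Bennett (1948). The original proof minimizes this integral following Panter & Dite (1951), whereas we only evaluate it. Lowering an asymptotic risk by pulling predictions toward one point is the idea behind Hodges' superefficient estimator (Le Cam, 1953). Here the pull comes from the inverse of a fixed smooth transform.

## 3 THE LIMITING RISK

**Setup.** We work in the model of Anonymous (2026). The target $Y$ has density $q$ on $[a,b]$, and $\mu=\mathbb E[Y\mid X]$, $v=\mathrm{Var}(Y\mid X)$. A *transform* is a $C^3$ map $h:\mathbb R\to\mathbb R$ with $\inf h'>0$ and with $h''$, $h'''$ bounded. The bounds may depend on $h$. In particular, $h$ is a bijection with a Lipschitz inverse. Put $m_h=\mathbb E[h(Y)\mid X]$.

**Definition 1** (Idealized learner). *The prediction is $\hat y=h^{-1}(m_h+\sqrt{r_h}\,Z)$, where $Z$ is independent of $(X,Y)$ and has a fixed law with mean $0$ and variance $1$.*

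The original model also assumes $\mathbb E Z^6<\infty$, which we do not need. It has two versions.

**Assumption A1** (Fixed error). *Transforms are normalized by $h(a)=-1$, $h(b)=1$, and $r_h=r$.*

**Assumption A2** (Fixed normalized error). *$r_h=\tau^2\,\mathrm{Var}[h(Y)]$.*

To write them in one notation, set

$$
\text{A1: }\ \varepsilon=\sqrt r,\quad s(f)=\tfrac12|f(b)-f(a)|;\qquad\quad
\text{A2: }\ \varepsilon=\tau,\quad s(f)=\sqrt{\mathrm{Var}[f(Y)]}.
$$

In either case $s$ is a seminorm, it is positive on transforms, and $s(f)\le\sup|f|$. The prediction is $\hat y=h^{-1}(m_h+\varepsilon s(h)Z)$. This formula is unchanged by $h\mapsto ch+d$ with $c>0$, so we may drop the normalization in A1. Since $\mathbb E[Y-\mu\mid X,Z]=0$, the excess risk on a joint law $P$ is

$$
R_P(h,\varepsilon):=\mathbb E(Y-\hat y)^2-\mathbb E v=\mathbb E(\hat y-\mu)^2 .
$$

**Lemma 1** (Limiting risk). *For every joint law $P$ and transform $h$,*

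$$
\Lambda_P(h):=\lim_{\varepsilon\to0}\frac{R_P(h,\varepsilon)}{\varepsilon^2}=
\begin{cases}
s(h)^2\,\mathbb E[h'(\mu)^{-2}] & \text{if } m_h=h(\mu)\text{ a.s.},\\
\infty & \text{otherwise.}
\end{cases}
$$

*In particular, $\Lambda_P(h)>0$.*

## 4 NO RULE IS ASYMPTOTICALLY OPTIMAL

A *rule* assigns a transform $h=\Phi(q)$ to each density. The rule, or its transform, is *asymptotically optimal* on $P$ if

$$
R_P(h,\varepsilon)\le(1+o(1))\inf_g R_P(g,\varepsilon)\qquad(\varepsilon\to0),\tag{1}
$$

where $g$ ranges over all transforms. Theorem 3 of Anonymous (2026) assumes that $q$ is positive and $C^1$, and under A1 also that it is not uniform. It asserts that there are two joint laws with marginal $q$ on which no rule satisfies (1) simultaneously. The following statement contains it.

**Theorem 1** (Impossibility). *Assume A1 or A2, and let $q$ be any density on $[a,b]$. Let $P_1$ be a law under which $Y\sim q$ is independent of $X$. Then every transform $h$ satisfies*

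$$
\frac{\inf_g R_{P_1}(g,\varepsilon)}{R_{P_1}(h,\varepsilon)}\longrightarrow0\qquad(\varepsilon\to0).
$$

*Hence, whichever law $P_2$ with marginal $q$ is taken, no rule is asymptotically optimal on both $P_1$ and $P_2$.*

*Proof sketch.* Center $Y$, fix a small $t>0$, and let

$$
h_n(y)=y+t\big(\arctan(ny)-c_n\sin^2y\big),\qquad c_n=\frac{\mathbb E\arctan(nY)}{\mathbb E\sin^2Y}.\tag{2}
$$

The arctangent raises the slope at the mean to $1+tn$. The last term cancels the bias without changing that slope. Both terms are bounded uniformly in $n$, so $s(h_n)$ stays bounded. Thus $\Lambda_{P_1}(h_n)\to0$, while $\Lambda_{P_1}(h)>0$ for each $h$ (Appendix A).

## 5 DOES THE IMPOSSIBILITY REQUIRE STEEP TRANSFORMS?

Theorem 1 shows that, against all transforms, even a choice made with knowledge of the joint law fails on $P_1$. To isolate the cost of knowing only $q$, one can restrict the competition. Call $h\in\mathcal H$ asymptotically optimal *in the class $\mathcal H$* if (1) holds with the infimum taken over $\mathcal H$.

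**Corollary 1** (Restricted classes). *Assume A1 or A2, and let $q>0$ on $[a,b]$. There is a law $P_2$ with marginal $q$ and a transform $h_*$, which can be taken arbitrarily close to the identity in the $C^3$ norm, such that for every class $\mathcal H$ of transforms containing $\mathrm{id}$ and $h_*$:*

*(i) no member is asymptotically optimal in $\mathcal H$ on both $P_1$ and $P_2$;*

*(ii) if $\mathcal H$ is finite, every joint law has a member that is asymptotically optimal in $\mathcal H$.*

*Proof sketch.* For one sufficiently large $n$, the transform (2) beats the identity on $P_1$ however small $t$ is. The unordered-pair law admits only affine optima (Appendix A).

The impossibility therefore survives common bounds on the derivatives. In the class $\{\mathrm{id},h_*\}$, a selector that sees the joint law can always be asymptotically optimal, and one that sees only $q$ cannot.

## 6 THE JOINT EXPANSION

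The proof of Lemma 1 compares $\hat y$ with its noiseless value $h^{-1}(m_h)$. Splitting the error at that point also shortens the Taylor argument for Theorem 1 of Anonymous (2026), and requires three moments of $Z$ in place of six.

**Proposition 1** (Small-noise expansion). *Suppose $\mathbb E|Z|^3<\infty$ and $\mathbb E[|Y-\mu|^3\mid X]\le Kv^{3/2}$. With $\kappa_h=h''/h'$ and $\bar v=\sup v$, the excess risk equals*

$$
\mathbb E\big[\tfrac14\kappa_h(\mu)^2v^2\big]+r_h\,\mathbb E\big[h'(\mu)^{-2}\big]+O\big(\bar v\,r_h+r_h^{3/2}+\bar v^{5/2}\big).
$$

## 7 DISCUSSION

**What the proof uses.** The error model enters only through the three properties of $s$ listed in Section 3. The density serves only to make $s$ positive on transforms and to give $\mathbb E\sin^2Y>0$. This is why the case distinction and the conditions on $q$ disappear from Theorem 1.

**Scope.** As in the original theorem, the learner is idealized and the rule's transform stays fixed as $\varepsilon\to0$. The original proof also identifies the A1 optimum on a deterministic law, which the theorem does not assert and our argument does not give. The transforms (2) are counterexamples, and we make no claim about their value for trained models.

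## 8 CONCLUSION

With uninformative covariates, every transform has positive limiting risk, and unbiased transforms that are steep at the mean bring this limit arbitrarily close to zero. These two facts prove the impossibility theorem for every target density under both error models.

## AI USE STATEMENT

This note was written by an AI system. Its proofs are given in full in Appendix A and have not been independently verified.

## A PROOFS

Throughout, $G=h^{-1}$ and $s_0=s(\mathrm{id})$. Translating $Y$ and the arguments of all transforms changes no risk, so we assume $\mathbb EY=0$.

### A.1 The impossibility theorem

**Lemma 1.** Since $G$ is Lipschitz, $\hat y\to G(m_h)$ in $L^2$. Hence $R_P(h,\varepsilon)\to\mathbb E(G(m_h)-\mu)^2$, which is positive unless $m_h=h(\mu)$ a.s. If $m_h=h(\mu)$ a.s., then

$$
\frac{\hat y-\mu}{\varepsilon}=\frac{G\big(h(\mu)+\varepsilon s(h)Z\big)-G\big(h(\mu)\big)}{\varepsilon}\longrightarrow\frac{s(h)Z}{h'(\mu)},
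$$

and the quotient is bounded in absolute value by $s(h)|Z|/\inf h'$. Apply dominated convergence to its square, and use the independence of $Z$ and $\mathbb EZ^2=1$. □

**Theorem 1.** Put $C=2/\mathbb E\sin^2Y$ and fix $0<t<1/C$. In (2) we have $|c_n|\le C$, so

$$
h_n'(y)=1+\frac{tn}{1+n^2y^2}-tc_n\sin2y\ \ge\ 1-tC>0 .
$$

For each $n$ the second and third derivatives are bounded, so $h_n$ is a transform. Directly from (2),

$$
\mathbb E\,h_n(Y)=0=h_n(0),\qquad h_n'(0)=1+tn,\qquad s(h_n)\le s_0+t(2+C).
$$

Under $P_1$ we have $\mu=0$ and $m_{h_n}=\mathbb E\,h_n(Y)$, so Lemma 1 gives

$$
\Lambda_{P_1}(h_n)\le\Big(\frac{s_0+t(2+C)}{1+tn}\Big)^2 .\tag{3}
$$

For every $n$, the right side bounds $\limsup_{\varepsilon\to0}\varepsilon^{-2}\inf_gR_{P_1}(g,\varepsilon)$. Letting $n\to\infty$ shows that $\inf_gR_{P_1}(g,\varepsilon)=o(\varepsilon^2)$. For a fixed $h$, however, $\varepsilon^{-2}R_{P_1}(h,\varepsilon)\to\Lambda_{P_1}(h)\in(0,\infty]$. The ratio therefore tends to $0$. □

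### A.2 The supplements

**Corollary 1.** Fix $n>(2+C)/s_0$ and let $h_*=h_n$. By (3), $\Lambda_{P_1}(h_*)<s_0^2$ for every $t\in(0,1/C)$. Moreover $h_*-\mathrm{id}\to0$ in $C^3$ as $t\to0$. Following Anonymous (2026), define $P_2$ by drawing $Y,Y'$ independently from $q$ and setting $X=(\min(Y,Y'),\max(Y,Y'))$. Given $X=(u,w)$, the target is $u$ or $w$ with equal probability.

(i) Suppose $h$ is asymptotically optimal in $\mathcal H$ on $P_2$. Then $\Lambda_{P_2}(h)\le\Lambda_{P_2}(\mathrm{id})=s_0^2<\infty$. By Lemma 1 and $q>0$,

$$
h(u)+h(w)=2h\big(\tfrac{u+w}2\big)
$$

for almost all $(u,w)\in[a,b]^2$, and by continuity for all of them. Differentiating in $u$ and in $w$ gives $h'(u)=h'(\frac{u+w}2)=h'(w)$, so $h$ is affine on $[a,b]$. Lemma 1 now gives $\Lambda_{P_1}(h)=s_0^2>\Lambda_{P_1}(h_*)$. Thus $h$ is not asymptotically optimal in $\mathcal H$ on $P_1$.

(ii) For finite $\mathcal H$ and any $P$,

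$$
\varepsilon^{-2}\min_{g\in\mathcal H}R_P(g,\varepsilon)\longrightarrow\min_{g\in\mathcal H}\Lambda_P(g)\in(0,s_0^2].
$$

Any member attaining the minimum on the right is asymptotically optimal in $\mathcal H$. □

**Proposition 1.** Implied constants depend only on $K$, $b-a$, $\mathbb E|Z|^3$ and the derivative bounds of $h$. Both $G'$ and $G''$ are bounded, and $v\le(b-a)^2$. With $\eta=\sqrt{r_h}Z$, write $\hat y-\mu=B+D$, where

$$
B=G(m_h)-\mu,\qquad D=G(m_h+\eta)-G(m_h).
$$

Taylor's theorem gives $m_h-h(\mu)=\frac12h''(\mu)v+O(v^{3/2})=O(v)$. Hence

$$
B=\tfrac12\kappa_h(\mu)v+O(v^{3/2}),\qquad G'(m_h)^2=h'(\mu)^{-2}+O(v).
$$

Also $D-G'(m_h)\eta=O(\eta^2)$ and $D+G'(m_h)\eta=O(|\eta|)$. Multiplying these gives $D^2=G'(m_h)^2\eta^2+O(|\eta|^3)$. Since $B$ is a function of $X$, and $\eta$ is centered and independent of $X$,

$$
B^2=\tfrac14\kappa_h(\mu)^2v^2+O(v^{5/2}),\qquad
\mathbb E[2BD\mid X]=O(v\,r_h),\qquad
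\mathbb E[D^2\mid X]=\frac{r_h}{h'(\mu)^2}+O\big(v\,r_h+r_h^{3/2}\big).
$$

Add the three terms and average over $X$. □
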